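\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{The Memory Cost of Outlier-Robust Stochastic Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Loss filtering, clipping and other robust variants of SGD store little more than the current iterate. We determine how much robustness this economy costs. In the Gaussian location model in dimension $n$, every method that keeps $M$ bits and makes $p$ passes over the data has error $\Omega(\beta(n^2/pM)^{1/4})$ when an adversary who knows the method, including its random seed, replaces a fraction $\beta$ of the components. The bound holds for any number of components and unlimited computation. On polynomially long streams, a deterministic one-pass filter attains it up to logarithmic factors. Thus the best error achievable with the memory of SGD is $\widetilde\Theta(\beta n^{1/4})$, and dimension-free error requires quadratic memory. For methods with a secret seed, we prove that one pass needs $\Omega(n\log(n^2/M))$ samples even when the outliers are independent. It follows that, if the adversary also orders the stream, dimension-free error for distributions of bounded covariance requires $\Omega(n^2)$ bits at every sample size. For this class, that answers a question of Diakonikolas, Kane, Pensia and Pittas in the negative.
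\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes a finite sum
\[
F(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad x\in\R^n,
\]
while holding only a few vectors in memory. Suppose that a fraction $\beta$ of the components has been replaced by outliers. Haddock, Ma and Rebrova \cite{HMR} propose to retain the SGD update and to admit only sampled components whose loss lies below an empirical quantile. They prove linear convergence under interpolation when $\beta$ is small relative to a condition number, observe considerably more robustness in experiments with three or four parameters, and suggest batch, momentum and adaptive variants. We ask how robust \emph{any} such variant can be in high dimension.

The question is already open for the simplest finite sum, the location model
\begin{equation}\label{eq:location}
f_i(x)=\tfrac12\|x-a_i\|^2,\qquad a_i\sim\N(x^*,I_n).
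\end{equation}
Here a loss filter is a distance test. Distance tests and geometric medians can have error of order $\beta\sqrt n$. Spectral filters have error $O(\beta\sqrt{\log(1/\beta)})$ in every dimension \cite{DKK,LRV}, but in their basic form they store the data or an $n\times n$ matrix. We show that the gap between these two families is, in part, forced by memory.

We prove the following.
\begin{itemize}
\item \textbf{A lower bound for all bounded-memory methods.}
If the method is deterministic, or its seed is known to the adversary, then $p$ passes and $M$ bits leave an error of at least $\frac{\beta}{164}(n^2/pM)^{1/4}$ (Theorem~\ref{thm:lower}). More data does not help. For classification of two Gaussian classes, the model used in the experiments of \cite{HMR}, a fraction $\widetilde O(n^{-1/4})$ of outliers forces expected test error at least $0.4$ when $pM=\widetilde O(n)$ (Corollary~\ref{cor:class}).

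\item \textbf{A matching filter.}
A deterministic one-pass method achieves error $\widetilde O(\beta(n^2/M)^{1/4})$ over the whole range from nearly linear to quadratic memory (Theorem~\ref{thm:upper}). The one-pass trade-off is therefore sharp in $\beta$, $n$ and $M$, up to logarithms. This method is efficient in memory; we make no claim about its running time.

\item \textbf{A quadratic lower bound for secret randomness.}
With a private seed and independent outliers, one pass needs $\Omega(n\log(n^2/M))$ samples for constant error at constant $\beta$, whereas $O(n)$ suffice without a memory limit (Theorem~\ref{thm:private}). If the adversary may also order the stream, the error for distributions of bounded covariance is unbounded whenever $M=o(n^2)$, however long the stream is (Corollary~\ref{cor:order}).
\end{itemize}

Section~\ref{sec:related} describes earlier work and Section~\ref{sec:framework} defines the class of methods. Sections~\ref{sec:visible} and~\ref{sec:upper} prove the two sides of the trade-off, and Section~\ref{sec:private} treats private seeds. Section~\ref{sec:conclusion} lists what remains open.

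\subsection{Background and related work}\label{sec:related}

\paragraph{Loss and residual filtering.}
The method of \cite{HMR} extends min-$k$-loss SGD \cite{SWS} and quantile randomized Kaczmarz \cite{HNRS}. For random linear systems, quantile Kaczmarz tolerates a constant fraction of corruptions with small subsamples and in streams \cite{CCMW,BCC}. Those results corrupt only the right-hand side. We allow whole components to be replaced, as \cite{HMR} does.

\paragraph{Spectral filtering.}
Efficient estimators with dimension-free error go back to \cite{DKK}; see also \cite{LRV} and the book \cite{DK}. They are applied to gradients in \cite{Sever}. Our upper bound borrows the matrix multiplicative weights score of \cite{DHL}, the deterministic summaries of \cite{BCEG}, and subspaces of Kashin type \cite{Kashin}. Running a spectral filter on blocks of coordinates is a known practical device, whose weakness is studied in \cite{CKS}. Our results show that a version of it is optimal.

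\paragraph{Memory lower bounds.}
Quadratic memory bounds are known for parity learning \cite{Raz}, high-precision regression \cite{SSV} and convex optimization \cite{MSSV}. Related bounds concern tensor PCA \cite{DH} and adversarially ordered PCA \cite{PX}. The bounds for learning and optimization trade memory against samples or queries. Theorem~\ref{thm:lower} instead gives an error that persists at every sample size. We know of no earlier superlinear memory lower bound for robust mean estimation.

\paragraph{Information-theoretic tools.}
We use the product structure of transcripts and strong data processing, as in \cite{BGMNW}; Fisher information of quantized samples, as in \cite{BHO}; and its conversion to mutual information by a log-Sobolev inequality, as in \cite{ALPC}. Reverse hypercontractivity is used for coding converses in \cite{LvHV}, and concentration of measure is used to build poisoning attacks in \cite{MDM}.

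\bigskip
Two lines of work are closest to ours.

\paragraph{Streaming robust statistics.}
Diakonikolas, Kane, Pensia and Pittas \cite{DKPP} give a randomized one-pass estimator with $\widetilde O(n)$ memory and dimension-free error. It applies to Gaussians and to distributions of bounded covariance, provided the contaminated samples are i.i.d. Against an adversary who chooses the outliers adaptively and orders the stream, their method uses polylogarithmically many passes. They ask whether one pass and subquadratic memory suffice in that model, and what the trade-off between samples and memory is. Corollary~\ref{cor:order} answers the first question for bounded covariance, and Theorem~\ref{thm:private} gives a lower bound for the second. Theorem~\ref{thm:lower} shows that their multi-pass guarantee cannot be derandomized.

\paragraph{Manipulation attacks.}
Privatizing or compressing each sample separately is known to amplify the effect of corruptions \cite{CSU,ASZ}. That mechanism does not apply here, since a method with more than $n$ words can read each sample in full and compare many samples. Our main new step is a contamination under which a long window of samples has \emph{exactly} the law of a clean window with a fresh random mean.

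\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, and $\one_O$ for the indicator vector of a set $O$. Norms are Euclidean for vectors and spectral for matrices, unless marked as Frobenius. The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural, $I$ denotes mutual information, and $\gamma$ is the standard Gaussian measure on the space at hand. For $0<\rho<1$, put $T_\rho h(v)=\E_{g\sim\gamma}h(\rho v+\sqrt{1-\rho^2}\,g)$. We use four classical inequalities. In them, $h$ is a probability density with respect to $\gamma$.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \emph{Reverse hypercontractivity} \cite{Borell}: $\E_\gamma\log T_\rho h\ge\frac1{1-\rho^2}\log\E_\gamma h^{1-\rho^2}$.

\item\label{F2} \emph{Entropic Brascamp--Lieb inequality} \cite{CC,Lehec}: if orthogonal projections $\Pi_i$ and weights $c_i\ge0$ satisfy $\sum_ic_i\Pi_i=\mathrm{Id}$, then every random vector $Z$ satisfies $\sum_ic_i\KL(\Pi_iZ\|\gamma)\le\KL(Z\|\gamma)$.

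\item\label{F3} \emph{Marton's inequality} \cite{Marton}: if $P$ is a product of $N$ probability measures, then any law $Q$ has a coupling with $P$ in which the expected number of unequal coordinates is at most $\sqrt{N\,\KL(Q\|P)/2}$.

\item\label{F4} \emph{Log-Sobolev inequality} \cite{Gross}: $\KL(h\gamma\|\gamma)\le\frac12\int\|\nabla\log h\|^2h\,d\gamma$. Consequently, $\KL((T_\rho h)\gamma\|\gamma)\le\rho^2\KL(h\gamma\|\gamma)$.
\end{enumerate}

\section{Framework: bounded-memory methods}\label{sec:framework}

A \emph{$(p,M)$-method} reads the points $a_1,\dots,a_m\in\R^n$ in this order, $p$ times. Between two reads it keeps a state in $\{0,1\}^M$. The next state is an arbitrary measurable function of the current state, the current point, the time index and a random seed. The output $\hat x$ is a function of the final state and the seed. Neither computation nor the seed is charged to memory.

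For example, the method of \cite{HMR}, run on fresh components with sample size $k$ and $b$-bit arithmetic, is a $(1,O(knb))$-method. So are its variants with batch averaging, momentum, clipping or adaptive quantiles. In the model \eqref{eq:location}, the minimizer of the uncorrupted objective is within $O(\sqrt{n/m}+\beta\sqrt{\log(1/\beta)})$ of $x^*$ with high probability, so we measure the error by $\|\hat x-x^*\|$.

\subsection{Analysis for a seed visible to the adversary}\label{sec:visible}

\begin{assump}[Model and corruption regime]\label{as:strong}
The clean points are i.i.d.\ $\N(x^*,I_n)$. An adversary who sees $x^*$, the clean points and the seed replaces at most $\beta m$ points, where $0<\beta<1/2$. The order is unchanged.
\end{assump}

For deterministic methods, this is the usual strong contamination model.

\begin{thm}\label{thm:lower}
Let $n\ge50$ and $m,p,M\ge1$. For every $(p,M)$-method there are an $x^*$ with $\|x^*\|\le\sqrt n$ and an adversary satisfying Assumption~\ref{as:strong} such that, with probability at least $4/5$,
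\[
\|\hat x-x^*\|\ \ge\ \frac{\beta}{164}\left(\frac{n^2}{pM}\right)^{1/4}.
\]
\end{thm}

We cut the stream into windows. In each window, $s$ outliers move all information about $x^*$ into one random linear combination of the rows. The method can remember little about a typical combination, and about $s$ further corruptions erase what it does remember. Set
\begin{equation}\label{eq:params}
s=\lceil\sqrt{pM}\,\rceil,\qquad L=\lceil40/\beta\rceil,\qquad w=sL,\qquad \Delta_0^2=\frac{n}{2sL(L-1)}.
\end{equation}
Fix $0<\Delta\le\Delta_0$, and put $\rho^2=\Delta^2sL(L-1)/n\le1/2$. The target is $x^*=\Delta v/\sqrt n$ with $v\sim\gamma$.

Let $\nu$ be the law of a $w\times n$ matrix $X$ with independent columns $\N(0,\Sigma)$, where
\[
\Sigma=I_w+\frac{\Delta^2}{n}\one\one^\top .
\]
This is the law of a clean window with a fresh random mean. For $O\subset[w]$ with $|O|=s$, define
\[
u_O=\frac{\one-L\one_O}{\sqrt{sL(L-1)}},
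\]
a unit vector orthogonal to $\one$. Couple $X\sim\nu$ to $v$ by
\begin{equation}\label{eq:couple}
v=\rho X^\top u_O+\sqrt{1-\rho^2}\,g,\qquad g\sim\gamma\text{ independent of }X,
\end{equation}
and let $\nu_{v,O}$ be the conditional law of $X$ given $v$. It is a nondegenerate Gaussian law, so it has the same null sets as $\nu$.

Lemma~\ref{lem:clean} shows that $\nu_{v,O}$ is a clean window with the rows in $O$ corrupted. Lemma~\ref{lem:cell} shows that it rarely gives a large set much less mass than $\nu$ does.

\begin{lem}\label{lem:clean}
In \eqref{eq:couple}, both $X^\top u_O$ and $v$ have law $\gamma$. Under $\nu_{v,O}$, the rows outside $O$ are i.i.d.\ $\N(\Delta v/\sqrt n,I_n)$.
\end{lem}

\begin{proof}
The first claim follows from $\Sigma u_O=u_O$. The pairs consisting of column $j$ of $X$ and of $v_j$ are independent and jointly Gaussian, with cross-covariance $\rho u_O$. Given $v$, column $j$ therefore has mean $\rho v_ju_O$ and covariance $\Sigma-\rho^2u_Ou_O^\top$. Every entry of $\rho u_O$ outside $O$ equals $\Delta/\sqrt n$. On those entries the mean is $\Delta v_j/\sqrt n$, and the two rank-one terms in the covariance cancel.
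\end{proof}

\begin{lem}\label{lem:cell}
Let $v\sim\gamma$, and let $O$ be an independent uniform $s$-subset of $[w]$. For every measurable $\mathcal C$ with $\nu(\mathcal C)>0$,
\[
\E_{v,O}\log\frac{\nu(\mathcal C)}{\nu_{v,O}(\mathcal C)}\ \le\ \frac1{w-1}\log\frac1{\nu(\mathcal C)}.
\]
\end{lem}

\begin{proof}
Let $h_O$ be the density, with respect to $\gamma$, of $X^\top u_O$ when $X\sim\nu(\cdot\mid\mathcal C)$. By \eqref{eq:couple}, the density of $v$ given $X\in\mathcal C$ is $T_\rho h_O$. Bayes' rule gives $\nu_{v,O}(\mathcal C)/\nu(\mathcal C)=T_\rho h_O(v)$. By \ref{F1} and Jensen's inequality,
\[
-\E_v\log T_\rho h_O(v)\le-\frac1{1-\rho^2}\log\E_{h_O\gamma}\,h_O^{-\rho^2}
\le\frac{\rho^2}{1-\rho^2}\KL(h_O\gamma\|\gamma)\le\KL(h_O\gamma\|\gamma).
\]
Let $\Pi$ be the projection of $\R^w$ onto $\one^\perp$. The matrix $\E_Ou_Ou_O^\top$ is invariant under permutations, annihilates $\one$ and has trace one. Hence it equals $\Pi/(w-1)$. Under $\nu$, the matrix $\Pi X$ is standard Gaussian on $\one^\perp\otimes\R^n$. Applying \ref{F2} on that space to the projections $u_Ou_O^\top\otimes I_n$, and then data processing, gives
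\[
(w-1)\,\E_O\KL(h_O\gamma\|\gamma)\le\KL\bigl(\nu(\cdot\mid\mathcal C)\,\|\,\nu\bigr)=\log\frac1{\nu(\mathcal C)}.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:erase}
Let $m\ge w$, $\Delta\le\Delta_0$ and $x^*\sim\N(0,\Delta^2I_n/n)$. For every deterministic $(p,M)$-method there is a joint law of $x^*$ and two $m\times n$ matrices $A,\widetilde A$ such that:
\begin{enumerate}[label=(\roman*)]
\item given $x^*$, the rows of $A$ are i.i.d.\ $\N(x^*,I_n)$;
\item the expected number of rows in which $A$ and $\widetilde A$ differ is at most $\beta m/10$;
\item the final state of the method on $\widetilde A$ is independent of $x^*$.
\end{enumerate}
\end{prop}

\begin{proof}
\textbf{Step 1 (Transcripts).} Use $J=\lceil m/w\rceil\le2m/w$ windows, padding the last with rows that the method ignores. The transcript $\pi$ lists the states at the end of every window in every pass, so it has at most $2^{pMJ}$ values. The inputs with transcript $\pi$ form a product $\mathcal C_1(\pi)\times\dots\times\mathcal C_J(\pi)$. Here $\mathcal C_j(\pi)$ is the set of windows that carry each of the $p$ recorded entry states to the corresponding exit state.

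Let $Q$ be the law of the transcript on $J$ independent windows from $\nu$. Then $Q(\pi)=\prod_j\nu(\mathcal C_j(\pi))$. Bounding the entropy of $Q$ gives
\begin{equation}\label{eq:entropy}
\E_{\pi\sim Q}\sum_{j=1}^J\log\frac1{\nu(\mathcal C_j(\pi))}\le pMJ.
\end{equation}

\textbf{Step 2 (The corrupted stream).} Draw $\pi\sim Q$, $v\sim\gamma$ and uniform $s$-subsets $O_1,\dots,O_J$, all independently, and set $x^*=\Delta v/\sqrt n$. Given these, draw the windows of $\widetilde A$ independently from $\nu_{v,O_j}(\cdot\mid\mathcal C_j(\pi))$. The transcript on $\widetilde A$ is $\pi$, which proves (iii).

\textbf{Step 3 (The clean stream).} Condition on $v$ and the sets $O_j$, but not on $\pi$. With respect to $\bigotimes_j\nu_{v,O_j}$, the law of $\widetilde A$ has density
\[
\prod_{j=1}^J\frac{\nu(\mathcal C_j(\pi))}{\nu_{v,O_j}(\mathcal C_j(\pi))}
\]
on the inputs with transcript $\pi$. Let $\mathcal K$ be the corresponding relative entropy. Since $\pi$ is independent of $v$ and the $O_j$, Lemma~\ref{lem:cell} and \eqref{eq:entropy} give $\E\mathcal K\le pMJ/(w-1)$.

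Now keep only the rows outside the sets $O_j$. This does not increase relative entropy, and by Lemma~\ref{lem:clean} the reference law becomes a product of copies of $\N(x^*,I_n)$. Use \ref{F3} to couple these rows of $\widetilde A$ with clean rows. Fill the positions in the $O_j$ with fresh clean rows, and call the result $A$. This proves (i). By Jensen's inequality, the expected number of differing rows is at most
\[
sJ+\sqrt{\frac{Jw}{2}\cdot\frac{pMJ}{w-1}}\le2sJ\le\frac{4m}{L}\le\frac{\beta m}{10}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\Delta=\Delta_0$ and $x^*\sim\N(0,\Delta^2I_n/n)$, and condition on the seed. A spherical Gaussian with covariance at least $\Delta^2I_n/(2n)$ gives every ball of radius $\Delta/2$ mass at most $\Prob(\chi_n^2\le n/2)\le e^{-n/16}$.

If $m<w$, the adversary does nothing. The posterior of $x^*$ given all the data is Gaussian with covariance $(n/\Delta^2+m)^{-1}I_n\succeq\Delta^2I_n/(2n)$, so the ball bound applies.

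If $m\ge w$, the adversary samples $\widetilde A$ given $(x^*,A)$ from Proposition~\ref{prop:erase}. It presents $\widetilde A$ if at most $\beta m$ rows differ, and presents $A$ otherwise. By Markov's inequality the second case has probability at most $1/10$. The output on $\widetilde A$ is independent of $x^*$, so the ball bound applies to it.

In both cases $\Prob(\|\hat x-x^*\|\le\Delta/2)\le0.1+e^{-n/16}<0.15$. Also $\Prob(\|x^*\|>\sqrt n)\le\Delta^2/n<0.01$. After averaging over the seed, some fixed $x^*$ of norm at most $\sqrt n$ therefore has error above $\Delta/2$ with probability at least $4/5$. Finally, $s\le2\sqrt{pM}$ and $L\le41/\beta$ give $\Delta/2\ge\frac\beta{164}(n^2/pM)^{1/4}$.
\end{proof}

\subsubsection{Interpretation for two-class data}

Let the labels $y_i$ be uniform on $\{\pm1\}$, with features distributed as $\N(y_ix^*,I_n)$. The optimal test error is $\Prob(\N(0,1)>\|x^*\|)$.

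\begin{cor}\label{cor:class}
Let $m\ge w$, $\Delta\le\Delta_0$ and $x^*\sim\N(0,\Delta^2I_n/n)$. For every $(p,M)$-method that outputs a classifier, an adversary who sees the seed can replace at most $\beta m$ feature vectors so that the expected test error is at least $0.4$.
\end{cor}

\begin{proof}
Write the features as $y_ia_i$ with $a_i\sim\N(x^*,I_n)$, and regard the labels as part of the seed. By Proposition~\ref{prop:erase}, the classifier computed from $\widetilde A$ is independent of $x^*$. Since $x^*$ is symmetric, its expected test error is $1/2$. The adversary can present $\widetilde A$ with probability at least $0.9$.
\end{proof}

If $pM=\widetilde O(n)$ and $m$ is polynomial in $n$, one can take $\Delta=C\sqrt{\log m}$ with $\beta=\widetilde O(n^{-1/4})$. The clean data are then separable with high probability, so the hinge loss interpolates them. The corollary applies whatever loss and filter the method uses.

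\subsection{Analysis of a matching filter}\label{sec:upper}

With about $r^2$ words one can run a spectral filter in dimension $r$. Algorithm~\ref{alg:filter} does so on $O(n/r)$ projections in turn. The projections are redundant, so the adversary gains nothing by destroying a few of them.

Put $\varepsilon=24\beta$, $\ell=\log(1/\varepsilon)$ and
\[
\tau=C_0\ell,\qquad T=\bigl\lceil(2\tau r/\varepsilon)^2\log(2r)\bigr\rceil,\qquad \eta=\frac1{\tau r}\sqrt{\frac{\log(2r)}T}.
\]
Here $C_0$, and $C_1$ below, are sufficiently large absolute constants. Projected points and centers are rounded to the grid $m^{-1}\mathbb Z^r$ and replaced by $0$ if their norm exceeds $2m$. A search that has no solution returns $0$.

\begin{algorithm}[h]
\caption{Projected spectral filter}\label{alg:filter}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\beta$, $r$, and the fixed matrices $P_1,\dots,P_B$ of Lemma~\ref{lem:frame}
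\STATE Cut the stream into $B$ epochs of three stages, each stage having $T$ blocks of $N=\lfloor m/(3BT)\rfloor$ points
\FOR{$b=1,\dots,B$}
\STATE Read each point of epoch $b$ as $z_i=P_ba_i$
\STATE In the first stage, compute a center $\theta$ by Lemma~\ref{lem:coarse}
\FOR{each of the two remaining stages}
\FOR{$t=1,\dots,T$}
\STATE Let $W_t$ be $\exp(\eta\sum_{t'<t}S_{t'})$, normalized to have trace one
\STATE Accept $i$ in block $t$ if $y_i=z_i-\theta$ satisfies $y_i^\top W_ty_i\le\tau$ and $\|y_i\|^2\le\tau r$
\STATE Set $S_t=N^{-1}\sum y_iy_i^\top$, summed over the accepted points of the block
\ENDFOR
\STATE Update $\theta\leftarrow\theta+(TN)^{-1}\sum y_i$, summed over the accepted points of the stage
\ENDFOR
\STATE Store $\theta_b=\theta$
\ENDFOR
\RETURN any $\hat x$ with $\|P_b\hat x-\theta_b\|\le C_1\varepsilon\sqrt\ell$ for at least $3B/4$ values of $b$
\end{algorithmic}
\end{algorithm}

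\begin{thm}\label{thm:upper}
There are absolute constants $\beta_0,C>0$ with the following property. Let $\beta\le\beta_0$, $1\le r\le n$, $m\ge(n/\beta)^C$ and $\|x^*\|\le m$. Algorithm~\ref{alg:filter} is a deterministic one-pass method with $C(r^2\log^5m+n\log m)$ bits. With probability at least $0.99$ over the clean data, for every corruption allowed by Assumption~\ref{as:strong},
\[
\|\hat x-x^*\|\le C\beta\sqrt{\log(1/\beta)}\,\sqrt{n/r}.
\]
In particular, if $2Cn\log^5m\le M\le n^2$, then $M$ bits suffice for error $O\bigl(\beta(n^2/M)^{1/4}\log^2m\bigr)$.
\end{thm}

\begin{lem}\label{lem:frame}
For $B=\lceil Cn/r\rceil$, there are $r\times n$ matrices $P_1,\dots,P_B$ with orthonormal rows such that every $v\in\R^n$ satisfies $\|P_bv\|\ge\frac1{200}\sqrt{r/n}\,\|v\|$ for more than $B/2$ values of $b$.
\end{lem}

\begin{proof}
Choose the $P_b$ independently and uniformly. Fix a unit vector $v$ and let $\delta=1/100$. By \cite[Lemma~2.2]{DG}, $\Prob(\|P_bv\|\le\delta\sqrt{r/n})\le(\sqrt e\,\delta)^r$. This event occurs for at least $B/4$ indices with probability at most $2^B(\sqrt e\,\delta)^{rB/4}\le0.72^{rB}$.

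The variable $n\|P_bv\|^2$ is distributed as a conditional expectation of a $\chi_r^2$ variable, so $\E\exp(n\|P_bv\|^2/4)\le2^{r/2}$. Hence $\sum_b\|P_bv\|^2>8Br/n$ has probability at most $e^{-rB}$.

For large $C$, a union bound excludes both events on a $(\delta/23)$-net of the sphere. The second bound then gives $\|\sum_bP_b^\top P_b\|\le16Br/n$. Consequently, a vector $e$ of norm at most $\delta/23$ has $\|P_be\|>\frac\delta2\sqrt{r/n}$ for at most $B/8$ indices. Approximating a unit vector by a net point leaves at least $5B/8$ indices with the stated bound.
\end{proof}

Write the rounded clean points of epoch $b$ as $\theta^*+g_i$, where $\theta^*=P_bx^*$. With probability at least $0.99$, no clean point is truncated and the following hold in all stages and blocks.
\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} For every unit $u$ and every set $U$ of at most $3\varepsilon TN$ indices of a stage,
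\[
\Bigl|\frac1{TN}\sum_{i\notin U}u^\top g_i\Bigr|\le C\varepsilon\sqrt\ell,\qquad \frac1{TN}\sum_{i\notin U}(u^\top g_i)^2\ge1-C\varepsilon\ell.
\]
\item\label{R2} In each block, $\|N^{-1}\sum g_i\|\le C\varepsilon$ and $\|N^{-1}\sum g_ig_i^\top\|\le1+C\varepsilon\le2$.
\item\label{R3} In each block, for every $W\succeq0$ of trace one, at most $\varepsilon N$ points have $g_i^\top Wg_i>C\ell$.
\end{enumerate}
The first two are the standard stability bounds for Gaussian samples \cite[Chapter~3]{DK}. The third follows from $\E_\gamma\exp(g^\top Wg/4)\le\sqrt2$ and the VC inequality, since these quadratic threshold sets have VC dimension $O(r^2)$. Each failure probability is at most $Ce^{-c\varepsilon^2N}$ once $N\ge Cr^2/\varepsilon^2$, so the bound on $m$ permits a union bound. Rounding moves each point by at most $\varepsilon$ and affects only the constants. The next two lemmas assume \ref{R1}--\ref{R3} and concern a stage with at most $\varepsilon TN$ corruptions.

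\begin{lem}\label{lem:coarse}
A deterministic procedure with $O(r^2\log^5m)$ bits finds $\theta$ with $\|\theta-\theta^*\|\le21$.
\end{lem}

\begin{proof}
We use merge-and-reduce \cite{BCEG}. Collect the points in buffers of size $k=\lceil Cr\log^3m\rceil$. Whenever two full buffers have the same weight, replace them by $k$ of their $2k$ points, with doubled weight. Choose these points so that the fraction in each halfspace changes by at most $C\sqrt{r\log k/k}$. A random half has this property with positive probability, by the Sauer--Shelah and Hoeffding bounds.

There are $O(\log m)$ weights. Thus the summary approximates the fraction of the stage in every halfspace within $1/10$, and it consists of $O(k\log m)$ points of $O(r\log m)$ bits each. By \ref{R2}, for every unit $u$ at most a fraction $1/50$ of the clean points have $|u^\top g_i|>10$. Since $1/50+\varepsilon+1/10<1/2$, the weighted median of the summary in direction $u$ is within $10$ of $u^\top\theta^*$. Return a grid point whose projection on every unit $u$ is within $11$ of that median. The rounding of $\theta^*$ qualifies, and every qualifying point is within $21$ of $\theta^*$.
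\end{proof}

\begin{lem}\label{lem:refine}
If a filtering stage starts with $D=\|\theta-\theta^*\|\le21$, it ends with error at most $\sqrt\varepsilon\,D+C\varepsilon\sqrt\ell$.
\end{lem}

\begin{proof}
Let $e=\theta^*-\theta$, and let $\varepsilon_t$ be the corrupted fraction of block $t$. By \ref{R2} and the acceptance rule,
\[
\langle W_t,S_t\rangle\le1+D^2+C\varepsilon+\tau\varepsilon_t,\qquad 0\preceq S_t\preceq\tau rI_r.
\]
The regret bound for matrix multiplicative weights \cite{AK} gives
\begin{equation}\label{eq:regret}
\Bigl\|\frac1T\sum_tS_t\Bigr\|\le\frac1T\sum_t\langle W_t,S_t\rangle+2\tau r\sqrt{\frac{\log(2r)}T}\le1+D^2+C\varepsilon\ell.
\end{equation}
A clean point has $y_i^\top Wy_i\le2D^2+2g_i^\top Wg_i$. By \ref{R3}, applied to $W_t$ and $I_r/r$, the set $U$ of corrupted or rejected indices has size at most $3\varepsilon TN$. For a unit vector $u$, \ref{R1} then gives
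\[
\frac1{TN}\sum_{i\notin U}(u^\top y_i)^2\ge1-C\varepsilon\ell,\qquad
\Bigl|\frac1{TN}\sum_{i\notin U}u^\top y_i-u^\top e\Bigr|\le C\varepsilon\sqrt\ell.
\]
Subtract the first bound from \eqref{eq:regret}. The accepted outliers contribute at most $D^2+C\varepsilon\ell$ to the second moment along $u$. By Cauchy--Schwarz, they contribute at most $\sqrt{\varepsilon(D^2+C\varepsilon\ell)}$ to the update along $u$. Adding the second bound and the rounding error proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1 (Accuracy).} The epochs cover at least half of the stream. Hence at least $3B/4$ epochs have corrupted fraction at most $8\beta$, and each of their stages has corrupted fraction at most $\varepsilon$. In such an epoch, Lemmas~\ref{lem:coarse} and~\ref{lem:refine} bound the successive errors by $21$, $C\sqrt\varepsilon$ and $C_1\varepsilon\sqrt\ell$. So $x^*$ satisfies the condition in the last line of the algorithm. Any solution $\hat x$ then has $\|P_b(\hat x-x^*)\|\le2C_1\varepsilon\sqrt\ell$ for at least $B/2$ indices, and Lemma~\ref{lem:frame} gives the error bound.

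\textbf{Step 2 (Memory).} Besides the summary of Lemma~\ref{lem:coarse}, the state holds two $r\times r$ sums, one for the completed blocks and one for the current block, and $O(B)$ vectors in $\R^r$. Each entry is stored exactly in $O(\log m)$ bits. For the last assertion, take $r=\lfloor(M/(2C\log^5m))^{1/2}\rfloor$.
\end{proof}

\subsection{Analysis for a seed hidden from the adversary}\label{sec:private}

The adversary of Theorem~\ref{thm:lower} uses the seed, and by \cite{DKPP} it must. We now give a lower bound in which the data do not depend on the method.

\begin{assump}[Independent outliers]\label{as:iid}
The points are $a_i=g_i+\xi_iv/\sqrt n$, where $v,g_1,\dots,g_m\sim\gamma$ and the scalars $\xi_i$ are i.i.d.\ with $\E\xi_i=0$ and $|\xi_i|\le K$ for some $K\ge1$. All these variables and the seed are independent.
\end{assump}

Put $x^*=\Delta v/\sqrt n$ and $K=\Delta/\beta$. Taking $\xi_i=\Delta$ with probability $1-\beta$, and $\xi_i=-\Delta(1-\beta)/\beta$ otherwise, gives the contaminated Gaussian
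\begin{equation}\label{eq:huber}
(1-\beta)\,\N(x^*,I_n)+\beta\,\N\Bigl(-\frac{1-\beta}{\beta}x^*,I_n\Bigr).
\end{equation}

\begin{thm}\label{thm:private}
Suppose Assumption~\ref{as:iid} holds, $n\le M\le n^2$, and
\[
m\le c\,K^{-4}\,n\log(n^2/M).
\]
Then every $(1,M)$-method satisfies $I(v;\hat x)\le Cn(M/n^2)^{1/6}$. For the mixture \eqref{eq:huber} with $\Delta\ge\beta$, it follows that
\[
\Prob\bigl(\|\hat x-x^*\|\le\Delta/2\bigr)\le C(M/n^2)^{1/6}.
\]
\end{thm}

To learn about $v$ from a window $X$, the method must remember the combination $X^\top\xi$. It can locate that combination only to the extent that it already knows $v$. The next lemma makes this precise.

\begin{lem}\label{lem:window}
Let $\sigma$ be a finite random variable, jointly distributed with $v\sim\gamma$. Let $X=\Gamma+\xi v^\top/\sqrt n$ be a window of $w\le n/K^2$ rows as in Assumption~\ref{as:iid}, with $(\Gamma,\xi)$ independent of $(\sigma,v)$. Let $\sigma'$ be a function of $(\sigma,X)$ with at most $2^M$ values, and put $h=\E[\Gamma^\top\xi\mid\sigma,\sigma',v]$. Then, for every integer $k\ge1$,
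\[
\E\|h\|^2\le C\Bigl(K^4w\,I(v;\sigma)+K^6w^2+\frac{K^2wM}{k}+K^2nk\Bigr).
\]
\end{lem}

\begin{proof}
Let $H^2=\E\|h\|^2=\E\langle\Gamma^\top\xi,h\rangle$. Since $\Gamma^\top\xi=X^\top\xi-\|\xi\|^2v/\sqrt n$,
\begin{equation}\label{eq:start}
H^2\le\E\langle X^\top\xi,h\rangle+K^2wH.
\end{equation}
Given $(\sigma,X)$, draw $k$ independent copies $(v^l,\xi^l)$ from the conditional law of $(v,\xi)$, and let $h^l=h(\sigma,\sigma',v^l)$. Write $\xi^l=\xi^l_\parallel+\xi^l_\perp$, where $\xi^l_\parallel$ is the projection onto the span of $\xi^1,\dots,\xi^{l-1}$. Each copy has the same joint law with $(\sigma,X)$ as the original. Therefore
\begin{equation}\label{eq:split}
\E\langle X^\top\xi,h\rangle=\frac1k\E\langle X,Z\rangle+\frac1k\sum_{l=1}^k\E\langle X^\top\xi^l_\parallel,h^l\rangle,
\qquad Z=\sum_{l=1}^k\xi^l_\perp(h^l)^\top .
\end{equation}

\textbf{Step 1 (Orthogonal parts).} Let $\mathcal R$ consist of $\sigma$, $\sigma'$ and all the copies. The matrix $Z$ is a function of $\mathcal R$, and orthogonality of the $\xi^l_\perp$ gives $\E\|Z\|_F^2\le kK^2wH^2$. By the chain rule and conditional independence of the copies,
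\[
\E\KL(P_{X\mid\mathcal R}\|\gamma)\le\E\KL(P_{X\mid\sigma}\|\gamma)+k\,I(X;v,\xi\mid\sigma)+M\le\frac{kK^2w}{2}+M.
\]
The last step uses
\[
\E\KL(P_{X\mid\sigma}\|\gamma)+I(X;v,\xi\mid\sigma)=\E\KL(P_{X\mid\sigma,v,\xi}\|\gamma)=\tfrac12\E\|\xi\|^2.
\]
The squared norm of the mean of any law is at most twice its relative entropy from $\gamma$. So $\E\|\E[X\mid\mathcal R]\|_F^2\le kK^2w+2M$, and Cauchy--Schwarz yields
\begin{equation}\label{eq:perp}
\frac1k\E\langle X,Z\rangle\le H\sqrt{K^2w\,(K^2w+2M/k)}.
\end{equation}

\textbf{Step 2 (Information about the coefficients).} Fix $\xi\ne0$ and put $t=\|\xi\|/\sqrt n$. The component $Y=X^\top\xi/\|\xi\|$ equals $tv+g$ for an independent $g\sim\gamma$. The remaining components of $X$ are standard Gaussian and independent of $(\sigma,Y)$. The second part of \ref{F4} gives $I(\sigma;Y)\le t^2I(\sigma;v)$.Averaging over $\xi$, and using $\KL(\N(0,(1+t^2)I_n)\|\gamma)\le nt^4/4$, we get
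\begin{equation}\label{eq:xi-info}
I(\xi;\sigma,X)=I(\xi;X\mid\sigma)\le\E\KL(P_{X\mid\sigma,\xi}\|\gamma)\le\frac{K^2w}{n}I(v;\sigma)+\frac{K^4w^2}{4n}.
\end{equation}

\textbf{Step 3 (Parallel parts).} For a fixed projection $\Pi$ of rank at most $k$, Hoeffding's lemma gives
\[
\E\exp\frac{\|\Pi\xi\|^2}{4K^2}=\E_{g\sim\gamma}\E\exp\frac{\langle\Pi g,\xi\rangle}{\sqrt2K}\le\E_{g\sim\gamma}\exp\frac{\|\Pi g\|^2}4\le2^{k/2}.
\]
The variational formula for relative entropy and data processing now give
\begin{equation}\label{eq:dv}
\E\|\xi^l_\parallel\|^2\le4K^2\bigl(k+I(\xi^l;\xi^1,\dots,\xi^{l-1})\bigr)\le4K^2\bigl(k+I(\xi;\sigma,X)\bigr).
\end{equation}
Since $K^2w\le n$, we have $\|X\|\le\|\Gamma\|+\|v\|$. This is a $\sqrt2$-Lipschitz function of Gaussian variables with mean at most $3\sqrt n$, so $\E(\|X\|^2-25n)_+\le C$. Hence
\begin{equation}\label{eq:par}
\E\langle X^\top\xi^l_\parallel,h^l\rangle\le H\sqrt{25n\,\E\|\xi^l_\parallel\|^2+CK^2w}.
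\end{equation}
Substitute \eqref{eq:split}--\eqref{eq:par} into \eqref{eq:start}, divide by $H$ if it is nonzero, and square.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:private}]
Fix the seed, and let $\alpha=(M/n^2)^{1/3}\in[n^{-1/3},1]$. If $K^2\alpha>1$, the entire data set has mutual information at most $mK^2/2\le Cn\alpha\log(1/\alpha)\le Cn\sqrt\alpha$ with $v$. So assume $K^2\alpha\le1$. Then $\alpha n/K^2\ge\alpha^2n\ge1$, and we take
\[
w=\lfloor\alpha n/K^2\rfloor,\qquad k=\lceil\alpha^2n/K^2\rceil,\qquad J=\lceil m/w\rceil,
\]
padding the last window as before. Let $\sigma_j$ be the state after window $j$, and put $D_j=I(v;\sigma_1,\dots,\sigma_j)$, with $D_0=0$.

\textbf{Step 1 (Adding the windows).} Differentiating the Gaussian density of window $j$ gives
\[
\nabla_v\log\Prob(\sigma_j\mid\sigma_{j-1},v)=h_j/\sqrt n,
\]
where $h_j$ is the vector of Lemma~\ref{lem:window} for that window. We have $\E[h_j\mid v,\sigma_1,\dots,\sigma_{j-1}]=0$, so the $h_j$ are orthogonal. Applying \ref{F4} to the posterior of $v$ and averaging yields
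\[
D_j\le\frac1{2n}\sum_{i=1}^j\E\|h_i\|^2 .
\]

\textbf{Step 2 (Growth of information).} By Lemma~\ref{lem:window},
\[
D_j\le\frac{C_2K^4w}{n}\sum_{i=0}^{j-1}(D_i+b),\qquad
b=K^2w+\frac{M}{K^2k}+\frac{nk}{K^2w}\le6\alpha n,
\]
for an absolute constant $C_2$. By induction, $D_J\le b\exp(C_2K^4wJ/n)$. Moreover,
\[
K^4wJ/n\le K^4m/n+K^2\alpha\le3c\log(1/\alpha)+1.
\]
With $c=1/(6C_2)$ we obtain $I(v;\hat x)\le D_J\le Cn\sqrt\alpha$, as claimed.

\textbf{Step 3 (Estimation error).} If $\hat x$ were independent of $x^*$, the event $\|\hat x-x^*\|\le\Delta/2$ would have probability at most $e^{-n/16}$. By Fano's inequality, its actual probability is at most $16(I(v;\hat x)+\log2)/n\le C\sqrt\alpha$.
\end{proof}

\subsubsection{Interpretation under adversarial order}

An adversary who orders the stream can make a long stream no more useful than a short one.

\begin{cor}\label{cor:order}
There is an absolute constant $c>0$ with the following property. Let $0<\beta<1/2$, $n\le M\le cn^2$ and $m\ge1$, and consider any $(1,M)$-method with a private seed. There are a distribution $P$ with mean $\mu$ and covariance at most $I_n$, and an adversary who replaces at most $\beta m$ of $m$ i.i.d.\ samples from $P$ and then orders them, such that with probability at least $1/2$,
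\[
\|\hat x-\mu\|\ge c\,\beta\log^{1/4}(n^2/M)-1.
\]
\end{cor}

\begin{proof}
Draw $a_1,\dots,a_n$ from \eqref{eq:huber} with outlier rate $\beta/20$ and $\Delta=K\beta/20$. Choose $K$ so that the sample bound in Theorem~\ref{thm:private} equals $n$. Then $K$ has order $\log^{1/4}(n^2/M)$, and $K\ge1$ if the present $c$ is small enough.

Let $G$ index the points drawn from the first mixture component. With probability at least $0.94$, we have $|G|\ge n/2$, and the matrix with rows $g_i$ has norm at most $3\sqrt n$. On this event, the uniform distribution $P$ on $\{a_i/\sqrt{18}:i\in G\}$ has covariance at most $I_n$, and its mean is within $1$ of $x^*/\sqrt{18}$.

Draw $m$ independent uniform indices from $[n]$, sort them, and present the corresponding points $a_i/\sqrt{18}$. An adversary can produce this stream from i.i.d.\ samples of $P$. It replaces each sample by a uniformly chosen outlier with probability $1-|G|/n$, and then sorts. By Markov's inequality, this takes at most $\beta m$ replacements with probability at least $0.95$. Otherwise the adversary does nothing.

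The sampled indices are independent of the $a_i$, so we may include them in the seed. Running the given method on the sorted stream is then a $(1,M)$-method on $a_1,\dots,a_n$. By Theorem~\ref{thm:private}, $\|\sqrt{18}\,\hat x-x^*\|>\Delta/2$ with probability at least $0.9$. All three events hold together with probability more than $1/2$. Fixing a suitable realization of $x^*$, $G$ and the $a_i$ completes the proof.
\end{proof}

\begin{rem}
For fixed $\beta$, any error bound independent of $n$ therefore needs $\Omega(n^2)$ bits in this model. This is tight up to logarithms for small fixed $\beta$ and polynomially bounded $m$ and $\|\mu\|$. One can keep a uniform sample of $O(n/\beta)$ points and apply the estimator of \cite{LM}, whose error is $O(\sqrt\beta)$.
\end{rem}

\section{Conclusions and Future Work}\label{sec:conclusion}

Against an adversary who knows the method, the optimal one-pass error in the Gaussian location model is $\widetilde\Theta(\beta(n^2/M)^{1/4})$. With the memory of SGD, the factor $\sqrt n$ incurred by distance tests can be lowered to $n^{1/4}$, and no use of batching, momentum or adaptivity lowers it further. Secret randomness avoids this barrier for i.i.d.\ contamination. Under adversarial order and bounded covariance, it still cannot give dimension-free error with subquadratic memory.

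Several questions remain. For secret seeds, we do not know the exact growth of the error in Corollary~\ref{cor:order}, or whether a similar bound holds for Gaussian inliers on long streams. Theorem~\ref{thm:lower} reveals the whole seed and uses the same order in every pass. It would be interesting to reveal only past random choices, or to allow reshuffling. Finally, our instances do not include consistent linear systems with corrupted rows, where the exact equations might permit a different trade-off.

\end{document}
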